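# Stochastic normalized gradient descent beyond the worst case: optimal complexity in terms of near-critical values

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhao, Xie and Li proved that stochastic normalized gradient descent (SNGD) finds an $\epsilon$-stationary point of an $(L_0,L_1)$-smooth non-convex function with $\mathcal O(\Delta/\epsilon^4)$ stochastic gradients, where $\Delta$ bounds the initial gap. Later work made this bound worst-case optimal in all parameters, also for heavy-tailed noise. We improve it without further assumptions on the problem. For SNGD with a moving threshold, we show that $\Delta$ can be replaced, at each gradient scale $s$, by the Lebesgue measure of the set of values that the objective takes at its $s$-stationary points. The method does not know these measures, and the bound loses no logarithmic factor. Up to a constant, it never exceeds the best known bound. Under bounded variance, the expected number of stochastic gradients is $o(1/\epsilon^4)$ on every fixed problem, and it is $\mathcal O(1/\epsilon^{4-\nu})$ when the measure is $\mathcal O(s^\nu)$ with $0<\nu\le2$. For smooth objectives we prove a matching lower bound for all randomized algorithms and every non-degenerate growth of the measure.

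**Keywords** non-convex problems, stochastic normalized gradient descent, near-critical values, computation complexity, lower bound

## 1 Introduction

Consider the problem

$$\min_{w\in\mathbb R^d}F(w),\tag{1}$$

where $F$ may be non-convex and is accessed through an unbiased stochastic gradient $g(w;a)$. In machine learning, $a$ is a random sample, $F(w)=\mathrm E[f(w;a)]$ and $g(w;a)=\nabla f(w;a)$. Stochastic normalized gradient descent (SNGD) averages a mini-batch of such gradients into a vector $g_t$ and sets $w_{t+1}=w_t-\alpha g_t/\|g_t\|$.

Zhao, Xie and Li [1, Theorem 2] analyzed SNGD for $(L_0,L_1)$-smooth objectives with initial gap at most $\Delta$ and noise variance at most $\sigma^2$. They obtained $\mathrm E\|\nabla F(\bar w)\|=\mathcal O(\epsilon)$ with $\mathcal O(L_0\Delta/\epsilon^2)$ iterations and $\mathcal O(L_0\Delta\sigma^2/\epsilon^4)$ stochastic gradients. The sharpest version we know is due to Liang and Luo [2]. If the $p$-th moment of the noise is at most $\sigma^p$, with $1<p\le2$, their bound is

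$$\mathcal O(\Delta\Lambda(\epsilon)),\qquad \Lambda(s):=\Big(\frac{L_0}{s^2}+\frac{L_1}{s}\Big)\Big(1+\Big(\frac\sigma s\Big)^{p/(p-1)}\Big).\tag{2}$$

They also prove that (2) is optimal in the worst case.

The bound (2) pays for a descent through the whole gap at slope $\epsilon$. Such a slow descent is possible only at those heights where $F$ has a small gradient somewhere. This suggests measuring the set of *near-critical values*

$$\mathcal C(s):=\{F(w):\|\nabla F(w)\|\le s\}\subset\mathbb R .$$

A method that always decreases $F$ crosses this set at most once. A stochastic method does not see function values, and a wrong step can send it back across a flat region that was expensive to cross. We show how to control such returns at a constant-factor cost.

Let $\mu(s)$ be the Lebesgue measure of $\mathcal C(s)$, capped at $\Delta$ (Definition 2 gives the exact form). Our contributions are the following.

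- We give a variant of SNGD, with the same inputs as in [2], whose expected computation complexity is at most a constant times
$$I_\mu(\epsilon):=\int_\epsilon^\infty\mu(s)\Lambda(s)\,\frac{ds}{s}\ \le\ \Delta\Lambda(\epsilon).\tag{3}$$
The iteration complexity improves in the same way. Saddle points and non-global local minima are allowed.
- On every fixed problem, the same method has computation complexity $o(\Lambda(\epsilon))$ and iteration complexity $o(1/\epsilon^2)$. In the setting of [1], its computation complexity $N(\epsilon)$ even satisfies $\int_0\epsilon^3N(\epsilon)\,d\epsilon<\infty$ near zero.
- For $L_1=0$ and every non-degenerate $\mu$, no randomized algorithm beats $I_\mu(\epsilon)$ by more than a constant factor, even if it knows $\mu$. For $L_1>0$, the same holds for all sufficiently small $\epsilon$.

## 2 Preliminary and related work

### 2.1 Preliminary

We write $\|\cdot\|$ for the Euclidean and operator norms, and $|A|$ for the Lebesgue measure of $A\subset\mathbb R$. The set $\mathcal C(s)$ is a countable union of compact sets, so it is measurable. Fix $p\in(1,2]$ and put $q=p/(p-1)\ge2$. The letter $C$ denotes positive constants that depend only on $p$ and may change from line to line. Let

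$$\ell(s)=L_0+L_1s,\qquad D(s)=\frac{s^2}{\ell(s)},\qquad c(s)=1+\Big(\frac\sigma s\Big)^q .$$

Up to constants, $D(s)$ is the decrease gained by one step at slope $s$, and $c(s)$ is the number of samples that the step needs. We have $\Lambda=c/D$, and for $x\ge1$,

$$xD(s)\le D(xs)\le x^2D(s),\qquad x^{-q-2}\Lambda(s)\le\Lambda(xs)\le x^{-1}\Lambda(s).\tag{4}$$

The last inequality gives the inequality in (3).

**Definition 1** ([1, 3]). A twice differentiable function $F$ is $(L_0,L_1)$-smooth, with $L_0>0$ and $L_1\ge0$, if $\|\nabla^2F(w)\|\le\ell(\|\nabla F(w)\|)$ for all $w$.

**Definition 2.** A nondecreasing function $\mu:(0,\infty)\to(0,\Delta]$ is a *profile* of $F$ if

$$\mu(s)\ge\min\big\{\Delta,\ \max\{|\mathcal C(s)|,D(s)\}\big\}\quad\text{for all }s>0 .$$

The right-hand side is itself a profile, and so is the constant $\Delta$. Having a profile is therefore not an assumption on $F$. The term $D(s)$ accounts for one step at each scale.

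We use the von Bahr–Esseen inequality ([4]; see [5, Lemma 10] for vectors). It states that martingale differences $X_i$ in a Euclidean space satisfy

$$\mathrm E\Big\|\sum_iX_i\Big\|^p\le2\sum_i\mathrm E\|X_i\|^p.\tag{5}$$

### 2.2 Related work

Hübler et al. [5] and Liu and Zhou [6] analyzed normalized methods under heavy-tailed noise. Arjevani et al. [7], building on Carmon et al. [8], proved the $\Omega(1/\epsilon^4)$ lower bound, and [2] settled the dependence on $L_1$. The hard functions in these lower bounds change with $\epsilon$, which leaves room for a better rate on each fixed function. Gratton, Sim and Toint [9] made this observation for deterministic methods and showed that steepest descent needs $o(1/\epsilon^2)$ iterations.

Faster stochastic rates are known under the global inequality $F-\inf F\le\tau\|\nabla F\|^\nu$. Fatkhullin et al. [10] give upper bounds. Masiha et al. [11] and Ou and Wang [12] give lower bounds for power laws of this type. Methods that adapt to the case $\nu=2$ appear in [13, 14]. Such inequalities force stationary points to be global minimizers. Tadić [15] allows several critical levels and obtains asymptotic rates from local Łojasiewicz inequalities.

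Several of our tools come from earlier work. Near-critical values were studied by Yomdin [16], and integrals of the smallest slope over level sets are used to bound the length of gradient curves [17]. Doubling and halving a radius, with a potential that adds a radius term to $F$, comes from stochastic trust-region methods [18, 19], which also estimate function values. Matching the batch size to the gradient norm appears in [20], and testing random candidates on fresh samples appears in [21]. Our lower bound uses the chain structure of [8], the rare-revelation noise of [7], and links of decreasing size as in [12, 22]. To our knowledge, the batch rule (6), the counting argument of Lemmas 3 and 4, and the two-sided characterization by $I_\mu$ are new.

## 3 Convergence of SNGD with a moving threshold

Algorithm 1, which we call MT-SNGD, keeps a threshold $r_t$ that tracks the gradient norm. The stagewise method of [1] only lowers its learning rate. MT-SNGD also raises it when the iterate leaves a flat region. Its batch size is

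$$b_t=1+\Big\lfloor K\sum_{i=0}^t\frac{(\sigma/r_i)^q}{(t-i+1)^{3/2}}\Big\rfloor ,\tag{6}$$

where $K$ depends only on $p$. The terms with $i<t$ keep the batch large for a while after a flat region. Since $\sum_{j\ge1}j^{-3/2}<3$, they cost only a constant factor:

$$\sum_{t<T}b_t\le3K\sum_{t<T}c(r_t).\tag{7}$$

**Algorithm 1** MT-SNGD

Input: $w_0,L_0,L_1,\sigma,p,\Delta,\epsilon$. Define $r_0>0$ by $D(r_0)=4\Delta$, and set $B=Kc(\epsilon)$. For $t=0,1,\dots$:

1. While $\sum_{i=0}^tc(r_i)\ge B$, perform the following test. Draw $i\in\{0,\dots,t\}$ with probability proportional to $c(r_i)$, and average $\lceil B\rceil$ fresh stochastic gradients at $w_i$. If the average has norm at most $\epsilon/2$, return $\bar w=w_i$. Otherwise double $B$.
2. Let $g_t$ be the average of $b_t$ fresh stochastic gradients at $w_t$, and let $\alpha_t=r_t/(16\ell(r_t))$.
3. If $\|g_t\|>r_t$, *move*: set $w_{t+1}=w_t-\alpha_tg_t/\|g_t\|$ and $r_{t+1}=2r_t$.
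4. Otherwise *stay*: set $w_{t+1}=w_t$ and $r_{t+1}=r_t/2$.

Throughout this section, $F$ is $(L_0,L_1)$-smooth and the following assumption holds. The case $p=2$ is the one in [1].

**Assumption 1.** $F(w_0)-\inf F\le\Delta$, the samples are independent and identically distributed, and for all $w$,

$$\mathrm E\,g(w;a)=\nabla F(w),\qquad\mathrm E\|g(w;a)-\nabla F(w)\|^p\le\sigma^p .$$

Put $\beta=q+3$ and $\eta=2K^{1-p}$. We fix $K\ge1$ so large that

$$\eta\le\min\{2^{-3\beta-2},\,2^{-21}(p-1)\},\qquad\sum_{j\ge0}2(2^jK)^{-1/q}\le\frac1{32}.\tag{8}$$

The sequence $(w_t,r_t)$ depends neither on $\epsilon$ nor on the tests, so we first study it as an infinite sequence. Let $\mathrm E_t$ and $\mathrm P_t$ condition on the mini-batches before iteration $t$. Write

$$G_t=\|\nabla F(w_t)\|,\quad\rho_t=\frac{G_t}{r_t},\quad D_t=D(r_t),\quad\xi_t=\frac{\|g_t-\nabla F(w_t)\|}{r_t},\quad\kappa_t=\sum_{i=0}^t\frac{(r_t/r_i)^q}{(t-i+1)^{3/2}} .$$

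We have $\kappa_t\ge1$ and $b_t\ge K(\sigma/r_t)^q\kappa_t$. Hence (5) gives

$$\mathrm E_t\xi_t^p\le\eta\kappa_t^{1-p}\le\eta,\qquad\mathrm E_t\xi_t\le\frac1{64}.\tag{9}$$

We begin with a standard consequence of smoothness (compare [1, Lemma 2]).

**Lemma 1.** Let $G=\|\nabla F(w)\|$, $h=\|u-w\|$ and $L_1h\le1$. Then

$$\|\nabla F(u)-\nabla F(w)\|\le2\ell(G)h,\qquad F(u)\le F(w)+\nabla F(w)^{\mathrm T}(u-w)+\ell(G)h^2 .$$

Moreover, $G_0\le r_0$.

*Proof.* The function $\varphi(x)=\|\nabla F(w+x(u-w))-\nabla F(w)\|$ satisfies $\varphi(x)\le h\int_0^x(\ell(G)+L_1\varphi(y))\,dy$. Gronwall's inequality and $e^y-1\le2y$ on $[0,1]$ give $\varphi(x)\le2\ell(G)hx$ for $x\in[0,1]$. This proves the first claim, and integration proves the second.

A step of length $G_0/(2\ell(G_0))$ from $w_0$ along $-\nabla F(w_0)$ therefore decreases $F$ by at least $D(G_0)/4$. Hence $D(G_0)\le4\Delta=D(r_0)$. ∎

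Smoothness enters only through Lemma 1. The results of this section thus also cover functions with a Lipschitz gradient and the first-order smoothness condition of [2].

Since $\ell(G_t)\alpha_t\le\max\{r_t,G_t\}/16$, every $u$ with $\|u-w_t\|\le\alpha_t$ satisfies

$$\|\nabla F(u)\|\le G_t+\frac{\max\{r_t,G_t\}}8,\qquad F(u)\le F(w_t)+\nabla F(w_t)^{\mathrm T}(u-w_t)+\frac{\alpha_t\max\{r_t,G_t\}}{16}.\tag{10}$$

**Lemma 2.** The potential $\Phi_t=F(w_t)-\inf F+D_t/64$ satisfies

$$\Phi_{t+1}-\Phi_t\le\frac{D_t}{128}(16\xi_t-1).\tag{11}$$

Consequently, $\mathrm E\sum_{t\ge0}D_t\le512\Delta$.

*Proof.* If iteration $t$ stays, then $D_{t+1}\le D_t/2$, and (11) holds. If it moves, then $\max\{r_t,G_t\}\le\|g_t\|+r_t\xi_t$ and $\nabla F(w_t)^{\mathrm T}g_t/\|g_t\|\ge\|g_t\|-r_t\xi_t$. By (10) and $\alpha_tr_t=D_t/16$,

$$F(w_{t+1})-F(w_t)\le\alpha_t\Big(-\frac{15}{16}\|g_t\|+\frac{17}{16}r_t\xi_t\Big)\le\frac{D_t}{256}(17\xi_t-15).$$

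Adding $(D_{t+1}-D_t)/64\le12D_t/256$ gives (11).

By (9), $\mathrm E_t\Phi_{t+1}\le\Phi_t-D_t/256$. Sum over $t$, using $\Phi_t\ge0$ and $\Phi_0\le2\Delta$. ∎

The next lemma is the main step. With probability at least $1/2$, the progress of an iteration is never undone, however long the later steps become.

**Lemma 3.** Let $\mathcal E_t$ be the event that $\Phi_u\le\Phi_t-D_t/256$ for all $u>t$. Then $\mathrm P_t(\mathcal E_t)\ge1/2$.

*Proof.* For $u\ge t$, put

$$V_u=\sum_{i=t}^uD_i,\qquad\theta_u=\frac{D_u}{V_u},\qquad Z_u=\frac{\kappa_u}{\theta_u}.$$

These quantities are determined before the batch of iteration $u$ is drawn. We first show that $Z_u$ grows with $V_u$ on every sample path.

Fix $u$. Let $j=u-t+1$, and let $y_i=\min\{1,r_i/r_u\}^2$ for $t\le i\le u$. By (4), $D_i\ge y_iD_u$. Since $q\ge2$, we also have $1/y_i\le1+(r_u/r_i)^q$. Therefore

$$\sum_{i=t}^uy_i\le\frac1{\theta_u},\qquad\sum_{i=t}^u\frac1{y_i}\le j+j^{3/2}\kappa_u\le2j^{3/2}\kappa_u .$$

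The Cauchy–Schwarz inequality gives $j^2\le2j^{3/2}Z_u$, that is, $j^{1/2}\le2Z_u$. It follows that

$$\frac{V_u}{D_t}=\frac{D_u}{\theta_uD_t}\le\frac1{\theta_uy_t}\le2j^{3/2}Z_u\le16Z_u^4 .$$

Hence, on every path,

$$\sum_{u\ge t}\theta_u^p\kappa_u^{1-p}=\sum_{u\ge t}\theta_uZ_u^{1-p}\le2\sum_{u\ge t}\frac{D_u}{V_u}\Big(\frac{D_t}{V_u}\Big)^{(p-1)/4}\le2\Big(1+\frac4{p-1}\Big)\le\frac{10}{p-1}.\tag{12}$$

In the last sum, the term $u=t$ equals 1, and each later term is at most $\int_{V_{u-1}}^{V_u}(D_t/x)^{(p-1)/4}\,dx/x$.

We now argue as in the Hájek–Rényi inequality. Define the martingale $M_u=\sum_{i=t}^u\theta_i(\xi_i-\mathrm E_i\xi_i)$. Since $\xi_i\ge0$, we have $\mathrm E_i|\xi_i-\mathrm E_i\xi_i|^p\le2\mathrm E_i\xi_i^p$. By (5), (9) and (12), $\mathrm E_t|M_u|^p\le40\eta/(p-1)$ for all $u$. Doob's inequality and (8) give

$$\mathrm P_t\Big(\sup_{u\ge t}|M_u|>\frac1{128}\Big)\le\frac{128^2\cdot40\eta}{p-1}\le\frac12 .$$

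Outside this event, summation by parts yields, for all $u\ge t$,

$$\sum_{i=t}^uD_i(\xi_i-\mathrm E_i\xi_i)=V_uM_u-\sum_{i=t}^{u-1}D_{i+1}M_i\le\frac{V_u}{64}.$$

With (9), this gives $\sum_{i=t}^uD_i\xi_i\le V_u/32$. Summing (11), we obtain $\Phi_{u+1}-\Phi_t\le-V_u/256\le-D_t/256$. ∎

From now on, sums over $r$ run over $\{2^kr_0:k\in\mathbb Z\}$. Call iteration $t$ *matched* if $1/2\le\rho_t\le2$. Let $n_r$ be the number of matched iterations with $r_t=r$, and put

$$m_r=D(r)\big(\mathrm En_r+\mathbf 1\{r\le r_0\}\big).$$

**Lemma 4.** We have $\sum_rm_r\le520\Delta$. For every profile $\mu$ of $F$ and every $r$, we have $m_r\le516\,\mu(3r)$.

*Proof.* The first claim follows from Lemma 2 and $\sum_{r\le r_0}D(r)\le2D(r_0)=8\Delta$.

Let $t$ be matched with $r_t=r$, and consider the segment of length $\alpha_t$ from $w_t$ along $-\nabla F(w_t)$. By (10), the gradient norm on this segment is at most $3r$. Between its endpoints, $F$ decreases by at least $\alpha_t(r/2-r/8)\ge D(r)/256$. The intermediate value theorem gives

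$$\big(F(w_t)-D(r)/256,\ F(w_t)\big]\subset\mathcal C(3r).\tag{13}$$

If $\mathcal E_t$ occurs and $r_u=r$ for some $u>t$, then $F(w_u)\le F(w_t)-D(r)/256$. So the intervals (13) for which $\mathcal E_t$ occurs are disjoint, and there are at most $256|\mathcal C(3r)|/D(r)$ of them.

Whether $t$ is matched with $r_t=r$ is determined before its batch is drawn. Lemma 3 therefore gives

$$\mathrm En_r\le2\sum_t\mathrm P(t\text{ is matched},\ r_t=r,\ \mathcal E_t)\le\frac{512|\mathcal C(3r)|}{D(r)}.$$

Lemma 2 also gives $\mathrm En_r\le512\Delta/D(r)$, so $D(r)\mathrm En_r\le512\mu(3r)$. Finally, for $r\le r_0$ we have $D(r)\le4\min\{\Delta,D(r)\}\le4\mu(3r)$. ∎

The remaining iterations can be charged to the matched ones.

**Lemma 5.** Let $h$ be a positive function with $2^{-\beta}\le h(2r)/h(r)\le2^\beta$ for all $r$ and $\sup_rh(r)/D(r)<\infty$. Then

$$\mathrm E\sum_{t\ge0}h(r_t)\max\{1,\rho_t\}^{2\beta}\le C\sum_r\frac{m_rh(r)}{D(r)}.$$

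*Proof.* Denote the sum on the right by $A$. It equals $\sum_rh(r)\mathrm En_r+\sum_{r\le r_0}h(r)$.

First consider thresholds that are too small. Put $W_t=h(r_t)\rho_t^{2\beta}\mathbf 1\{\rho_t>2\}$, so that $W_0=0$ by Lemma 1. A stay doubles $\rho_t$. By (10), a move gives $\rho_{t+1}\le\frac9{16}\max\{1,\rho_t\}$. There are three cases.

- If $\rho_t<1/2$, then $W_{t+1}=0$.
- If $t$ is matched, then $\rho_{t+1}\le4$ and $W_{t+1}\le2^{5\beta}h(r_t)$.
- If $\rho_t>2$, a move gives $W_{t+1}\le2^\beta(9/16)^{2\beta}W_t\le W_t/4$, because $\beta\ge5$. A stay gives $W_{t+1}\le2^{3\beta}W_t$. It requires $\xi_t>1$, which has conditional probability at most $\eta$.

By (8), $\mathrm E_tW_{t+1}\le W_t/2+2^{5\beta}h(r_t)\mathbf 1\{t\text{ is matched}\}$. Summing over a finite range and passing to the limit gives $\sum_t\mathrm EW_t\le CA$.

Next let $H=\mathrm E\sum_th(r_t)$, which is finite by Lemma 2, and let $H'$ be the part of $H$ contributed by moves. Transitions between $r/2$ and $r$ alternate in direction. So the number of stays at $r$ is at most $\mathbf 1\{r\le r_0\}$ plus the number of moves at $r/2$. Thus

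$$H\le A+(1+2^\beta)H'.$$

A move with $\rho_t<1/2$ requires $\xi_t>1/2$, which has conditional probability at most $4\eta$. Thus

$$H'\le A+\sum_t\mathrm EW_t+4\eta H.$$

Since $4\eta(1+2^\beta)\le1/2$, we get $H\le CA$. The claim follows from $h(r_t)\max\{1,\rho_t\}^{2\beta}\le4^\beta h(r_t)+W_t$. ∎

We can now prove the main result. Let $T(\epsilon)$ be the expected number of iterations of Algorithm 1. Let $N(\epsilon)$ be its expected number of stochastic gradients, including those used in tests. If $\epsilon>r_0$, then $w_0$ is already $\epsilon$-stationary.

**Theorem 1.** Let $F$ be $(L_0,L_1)$-smooth, let Assumption 1 hold, and let $0<\epsilon\le r_0$. Then Algorithm 1 stops almost surely, and $\mathrm E\|\nabla F(\bar w)\|\le\epsilon$. Moreover:

(a) For every profile $\mu$ of $F$,

$$N(\epsilon)\le C\int_\epsilon^\infty\mu(s)\Lambda(s)\frac{ds}s,\qquad T(\epsilon)\le C\int_\epsilon^\infty\mu(s)\Big(\frac{L_0}{s^2}+\frac{L_1}s\Big)\frac{ds}s .$$

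(b) For every fixed problem, $N(\epsilon)=o(\Lambda(\epsilon))$ and $T(\epsilon)=o(1/\epsilon^2)$ as $\epsilon\to0$, and

$$\int_0^{r_0}\frac{N(\epsilon)}{\Lambda(\epsilon)}\frac{d\epsilon}\epsilon\le C\Delta .$$

*Proof.* Put $\omega(r)=\min\{1,r/\epsilon\}^\beta$ and

$$A=\sum_rm_r\omega(r)\Lambda(r),\qquad A'=\sum_r\frac{m_r\omega(r)}{D(r)}.$$

By (4) and $\beta=q+3$,

$$\omega(r)\Lambda(r)\le\Lambda(\epsilon)\min\{r/\epsilon,\epsilon/r\},\tag{14}$$

and the same holds with $1/D$ in place of $\Lambda$. So Lemma 5 applies to $h=\omega c$ and to $h=\omega$.

Let $X=\sum_tc(r_t)\mathbf 1\{G_t>\epsilon/4\}$. If $G_t>\epsilon/4$, then $\omega(r_t)\max\{1,\rho_t\}^\beta\ge4^{-\beta}$. Lemma 5 therefore gives

$$\mathrm EX\le CA,\qquad\mathrm E\,\#\{t:r_t>\epsilon\}\le CA'.\tag{15}$$

Some threshold value $r\le r_0$ lies in $(\epsilon/2,\epsilon]$, and it has $m_r\ge D(r)$. Hence also $c(\epsilon)\le2^\beta A$.

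*The tests.* Imagine that all tests are carried out along the infinite trajectory. Test $j\ge0$ uses $B_j=2^jKc(\epsilon)$. Let $e_j$ be the norm of its estimation error. Given the trajectory, the tests are independent. By (5), the conditional mean of $e_j$ is at most $2\sigma B_j^{-1/q}$, and by (8) these bounds sum to at most $\epsilon/32$.

Given the trajectory, candidate $j$ has gradient norm above $\epsilon/4$ with probability at most $X/B_j$. Also, $e_j>\epsilon/4$ with probability at most $1/8$. So each test with $B_j\ge8X$ fails with probability at most $1/4$.

Let $j_0$ be the first index with $B_{j_0}\ge8X$, and let $J$ be the first test that passes. Then $J<\infty$ almost surely, and

$$\mathrm EB_J\le\mathrm E\sum_{k\ge0}2^kB_{j_0}4^{-k}\le2\big(B_0+16\,\mathrm EX\big)\le CA .$$

The output satisfies $\mathrm E\|\nabla F(\bar w)\|\le\epsilon/2+\sum_j\mathrm Ee_j\le\epsilon$.

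*The cost.* The iterations completed before test $J$ satisfy $\sum_tc(r_t)<B_J$. By (7), they use at most $3KB_J$ samples. The tests use at most $4B_J$ samples. At most $B_J/c(\epsilon)$ of these iterations have $r_t\le\epsilon$. With (15), we obtain

$$N(\epsilon)\le CA,\qquad T(\epsilon)\le CA'+CA/c(\epsilon).\tag{16}$$

*Part (a).* By Lemma 4 and (14),

$$A\le C\mu(3\epsilon)\Lambda(\epsilon)+C\sum_{r>\epsilon}\mu(3r)\Lambda(r).$$

Monotonicity of $\mu$ and (4) give $\mu(3x)\Lambda(x)\le C\int_{3x}^{6x}\mu(s)\Lambda(s)\,ds/s$ for all $x>0$. The intervals $(3r,6r)$ are disjoint, so $A\le CI_\mu(\epsilon)$.

The same argument bounds $A'$ by $C$ times the second integral in (a). Since $c(s)\le c(\epsilon)$ for $s\ge\epsilon$, that integral also bounds $I_\mu(\epsilon)/c(\epsilon)$. Now apply (16).

*Part (b).* Let $\Psi(\epsilon)=\sum_rm_r\min\{r/\epsilon,\epsilon/r\}$. By (14) and (16),

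$$N(\epsilon)\le C\Lambda(\epsilon)\Psi(\epsilon),\qquad T(\epsilon)\le C\Psi(\epsilon)/D(\epsilon).$$

The numbers $m_r$ do not depend on $\epsilon$, and they sum to at most $520\Delta$. Dominated convergence gives $\Psi(\epsilon)\to0$. Termwise integration gives $\int_0^\infty\Psi(\epsilon)\,d\epsilon/\epsilon=2\sum_rm_r$. ∎

Any power decay of $|\mathcal C(s)|$ gives a polynomial saving.

**Corollary 1.** In the setting of Theorem 1, suppose that $|\mathcal C(s)|\le\tau s^\nu$ for all $s\le s_*$, where $0<\nu\le2$ and $\epsilon\le s_*\le\sigma$. Then

$$N(\epsilon)\le C\Big[\Delta\Lambda(s_*)+\Big(1+\frac{\tau(L_0+L_1\epsilon)}{\epsilon^{2-\nu}}\Big)\Big(\frac\sigma\epsilon\Big)^q\Big].$$

For $p=2$, this is $\mathcal O(1/\epsilon^{4-\nu})$.

*Proof.* Use the profile equal to $\min\{\Delta,\tau s^\nu+D(s)\}$ for $s\le s_*$ and to $\Delta$ for $s>s_*$. The range $s>s_*$ contributes at most $\Delta\Lambda(s_*)$ to $I_\mu(\epsilon)$. For $s\le s_*$,

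$$\mu(s)\Lambda(s)\le2\big(1+\tau s^{\nu-2}\ell(s)\big)(\sigma/s)^q.$$

The right-hand side is a sum of powers of $s$ with exponents at most $-1$. Its integral against $ds/s$ over $[\epsilon,\infty)$ is therefore at most its value at $\epsilon$. ∎

**Remark 1.** Suppose that $\{w:\|\nabla F(w)\|\le s\}$ is bounded for some $s>0$. If all critical points are non-degenerate, the hypothesis of Corollary 1 holds with $\nu=2$. If $F$ is real analytic, it holds with some $\nu>1$. To see this, cover the critical set by finitely many neighborhoods on which a Łojasiewicz inequality $|F(w)-F(w^*)|\le\tau'\|\nabla F(w)\|^\nu$ holds (see [15, 17]). The corollary itself needs no such inequality and allows infinitely many critical values.

**Remark 2.** Theorem 1 bounds expected costs, whereas [1, 2] use a fixed budget. Both guarantees can be kept. Abort Algorithm 1 before it exceeds $\Delta\Lambda(\epsilon)$ samples, and in that case run tuned SNGD, which reaches expected gradient norm $\epsilon$ with $\mathcal O(\Delta\Lambda(\epsilon))$ samples [2, Theorem 5.1]. The combined method always uses $\mathcal O(\Delta\Lambda(\epsilon))$ samples and has expected gradient norm at most $2\epsilon$. By Markov's inequality, its expected cost is $\mathcal O(N(\epsilon))$.

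## 4 Lower bound for every profile

We use the oracle model of [2, 7]. A randomized algorithm queries arbitrary points adaptively, receives $g(w;a)$ with a fresh sample for each query, and eventually stops and outputs a point. The oracle may be any measurable map satisfying Assumption 1. In this section $L_1=0$ and $w_0=0$.

The hard function is a chain of links with prescribed slopes. Let $u$ be one of the $m$ standard basis vectors of $\mathbb R^m$. For $z\in\mathbb R^m$, define

$$Q_u(z)=\tfrac12\|z\|^2+\sqrt{2+2\|z-2u\|^2}-\tfrac52,\qquad R(z)=\tfrac12\|z\|^2+\sqrt{2+2\|z\|^2}+\tfrac12,$$

and let $P_u=R-Q_u$. The function $\sqrt{2+2\|z\|^2}$ is convex, and its gradient and Hessian have norm at most $\sqrt2$. Also, $Q_u(u)=0$ and $\nabla Q_u(u)=0$. Hence $I\preceq\nabla^2Q_u\preceq\frac52I$ and

$$\tfrac12\|z-u\|^2\le Q_u\le\tfrac12\|\nabla Q_u\|^2\le\tfrac52Q_u,\qquad0\le P_u\le6,\qquad\|\nabla P_u\|,\|\nabla^2P_u\|\le3.\tag{17}$$

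Fix a smooth nondecreasing function $\gamma$ that equals 0 on $(-\infty,1/8]$ and 1 on $[1/4,\infty)$. Take $\bar L>0$, slopes $s_1\ge\dots\ge s_n>0$, and basis vectors $u_1,\dots,u_n$. Put $\delta_i=s_i^2/\bar L$.

For $w=(w^{(1)},\dots,w^{(n)})\in(\mathbb R^m)^n$, let $z_i=\bar Lw^{(i)}/s_i$. Write $Q_i=Q_{u_i}(z_i)$, $P_i=P_{u_i}(z_i)$ and $\gamma_i=\gamma(Q_i)$, with $\gamma_0=0$. Define

$$F(w)=\sum_{i=1}^n\delta_i(Q_i+\gamma_{i-1}P_i)=\sum_{i=1}^n\delta_iR(z_i)-\sum_{i=1}^nU_i(w),\qquad U_i=\delta_i(1-\gamma_{i-1})P_i .\tag{18}$$

**Lemma 6.** There is an absolute constant $C_0\ge1$ such that $\|\nabla U_i\|\le C_0s_i$ and $\|\nabla^2F\|\le C_0\bar L$ everywhere. Also, $F\ge0$ and $F(0)\le2\sum_i\delta_i$. If $\|\nabla F(w)\|\le s$, then $Q_i\le1/8$ for every $i$ with $s_i\ge2s$, and

$$F(w)\le\frac{s^2}{\bar L}+15\sum_{i:\,s_i<2s}\delta_i .\tag{19}$$

*Proof.* By (17), the first two derivatives of $\gamma\circ Q_u$ are bounded by absolute constants. Since $s_{i-1}\ge s_i$, the chain rule gives $\|\nabla U_i\|=\mathcal O(s_i)$. It also shows that each summand $\delta_iR(z_i)-U_i$ has Hessian norm $\mathcal O(\bar L)$. Each block occurs in at most two summands, so $\|\nabla^2F\|=\mathcal O(\bar L)$. The bounds on the values follow from $0\le Q_i+\gamma_{i-1}P_i\le R(z_i)$ and $R(0)\le2$.

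With $\delta_{n+1}P_{n+1}:=0$, the gradient in block $i$ is

$$\nabla_iF=\Big(s_i+\frac{\bar L}{s_i}\gamma'(Q_i)\delta_{i+1}P_{i+1}\Big)\nabla Q_{u_i}(z_i)+s_i\gamma_{i-1}\nabla P_{u_i}(z_i).$$

The factor in parentheses is at least $s_i$. By (17),

$$Q_i\le\tfrac12\big(\|\nabla_iF\|/s_i+3\gamma_{i-1}\big)^2 .$$

The indices with $s_i\ge2s$ form an initial segment. Along it, induction gives $\gamma_{i-1}=0$ and $Q_i\le\|\nabla_iF\|^2/(2s_i^2)\le1/8$. For the other indices, $Q_i+\gamma_{i-1}P_i\le\|\nabla_iF\|^2/s_i^2+15$. Multiplying by $\delta_i$ and summing proves (19). ∎

We next define the oracle. Let $\pi_i=\min\{1,(2C_0s_i/\sigma)^q\}$, with $\pi_i=1$ if $\sigma=0$. Put $U_{n+1}=0$ and $\pi_{n+1}=1$. Let $j(w)=1+\max\{i:Q_i<1/4\}$, where $\max\emptyset=0$. For $a$ uniform on $[0,1]$ and $j=j(w)$, set

$$g(w;a)=\nabla\sum_{i=1}^n\delta_iR(z_i)-\sum_{i<j}\nabla U_i(w)-\frac{\mathbf 1\{a\le\pi_j\}}{\pi_j}\nabla U_j(w).\tag{20}$$

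Since $\nabla U_i(w)=0$ for $i>j$, this oracle is unbiased. Its noise vanishes if $\pi_j=1$. Otherwise, the $p$-th moment of the noise is at most $2\pi_j^{1-p}(C_0s_j)^p\le\sigma^p$.

**Lemma 7.** Let $Y=\sum_{i=1}^n1/\pi_i$ and $m\ge8n(Y+1)$. Suppose that an algorithm achieves $\mathrm E\|\nabla F(\bar w)\|\le s_n/4$ for every choice of $u_1,\dots,u_n$. Then, for some choice, its expected number of queries is at least $Y/128$.

*Proof.* Draw the $u_i$ independently and uniformly. Let $a_t$ be the sample of query $t$, and define

$$k_0=0,\qquad k_t=\min\big\{n,\ k_{t-1}+\mathbf 1\{a_t\le\pi_{k_{t-1}+1}\}\big\}.$$

The time at which $k_t$ reaches $n$ is a sum of geometric variables $\Gamma_i$ with means $1/\pi_i$. Call $i$ short if $\Gamma_i\le1/(16\pi_i)$, which has probability at most $1/16$. By Markov's inequality, with probability at least $7/8$ the short indices contribute less than half of $Y$. In that case $\sum_i\Gamma_i>Y/32$. So $H=\lfloor Y/32\rfloor$ satisfies $\mathrm P(k_H=n)\le1/8$.

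For the analysis, treat the output as a further query, repeated after the algorithm stops. Consider a simulated run with the same random seed and samples. In it, query $t$ is answered by (20) with $j$ replaced by $1+\max\{i\le k_{t-1}:Q_i<1/4\}$. This answer uses only the vectors $u_1,\dots,u_{k_t}$. Given the seed and all samples, the simulated query $t$ is therefore independent of $u_i$ for every $i>k_{t-1}$.

By (17), the set $\{Q_u<1/4\}$ lies in the open ball of radius $1/\sqrt2$ around $u$. These balls are disjoint for different basis vectors. Hence, except with probability $n(H+1)/m\le1/8$, each simulated query $t\le H+1$ has $Q_i\ge1/4$ for all $i>k_{t-1}$. On that event, induction on $t$ shows that the simulated and true runs agree through query $H+1$.

If in addition $k_H<n$, then an output made after at most $H$ queries has $Q_n\ge1/4$. By Lemma 6, its gradient norm exceeds $s_n/2$. So the probability of stopping within $H$ queries with $\|\nabla F(\bar w)\|\le s_n/2$ is at most $1/4$.

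By Markov's inequality, $\|\nabla F(\bar w)\|\le s_n/2$ with probability at least $1/2$. The algorithm thus makes at least $H+1$ queries with probability at least $1/4$. Its expected number of queries, averaged over the $u_i$, is at least $(H+1)/4\ge Y/128$. ∎

It remains to fit the slopes to a given profile. Let $C_1=240C_0$.

**Theorem 2.** Let $L_1=0$ and $0<\epsilon\le\sqrt{L_0\Delta/(4C_1)}$. Let $\mu$ be any nondecreasing function with

$$\min\{\Delta,\ C_1s^2/L_0\}\le\mu(s)\le\Delta\quad\text{for all }s>0.\tag{21}$$

Suppose that a randomized algorithm achieves $\mathrm E\|\nabla F(\bar w)\|\le\epsilon$, in every dimension, on all $(L_0,0)$-smooth problems that satisfy Assumption 1 and have profile $\mu$. Then its expected number of stochastic gradients is at least $I_\mu(\epsilon)/C$ on one of these problems.

*Proof.* Let $\bar L=L_0/C_0$. For $k\ge0$, put

$$y_k=2^{k+2}\epsilon,\qquad\bar\delta_k=y_k^2/\bar L,\qquad\mu_k=\mu(y_k/2)/30 .$$

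Let $k_*$ be the largest $k$ with $\bar\delta_k\le\Delta/60$. It exists by the bound on $\epsilon$. By (21), $\mu_k\ge2\bar\delta_k$ for $k\le k_*$.

Starting from $S_{-1}=0$, define for $0\le k\le k_*$

$$l_k=\lfloor(\mu_k-S_{k-1})/\bar\delta_k\rfloor,\qquad S_k=S_{k-1}+l_k\bar\delta_k .$$

Then $l_k\ge0$, $l_0\ge2$ and $\mu_k/2\le\mu_k-\bar\delta_k\le S_k\le\mu_k$. In (18), use $l_k$ links of slope $y_k$, arranged in nonincreasing order of slope. The last slope is $s_n=4\epsilon$.

We check that $F$ belongs to the class. By Lemma 6, $F$ is $(L_0,0)$-smooth and $F(0)-\inf F\le2S_{k_*}\le\Delta$. Suppose that $\mu(s)<\Delta$. Then (21) gives $s^2/\bar L\le\mu(s)/240$. Each $k\le k_*$ with $y_k<2s$ has $S_k\le\mu(s)/30$. So (19) gives $\mathcal C(s)\subset[0,\mu(s)]$, and $\mu$ is a profile of $F$.

By Lemma 7 and $1/\pi_i\ge c(s_i)/C$, it suffices to show that $I_\mu(\epsilon)\le C\sum_kl_kc(y_k)$. Splitting the integral at the points $2^k\epsilon$ and using (4) gives

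$$I_\mu(\epsilon)\le C\sum_{k\ge0}\frac{\mu_kc(y_k)}{\bar\delta_k}.$$

For $k>k_*$, we have $\mu_k\le\Delta/30<8\bar\delta_{k_*}\le4\mu_{k_*}$. These terms therefore sum to at most $4/3$ times the term $k_*$. For the others, $\mu_k\le2S_k$ and the monotonicity of $c$ give

$$\sum_{k\le k_*}\frac{\mu_kc(y_k)}{\bar\delta_k}\le2\sum_{k\le k_*}\sum_{i\le k}4^{i-k}l_ic(y_i)\le3\sum_{i\le k_*}l_ic(y_i).\qquad∎$$

Condition (21) is the non-degeneracy condition mentioned in the introduction. It strengthens the requirement $\mu\ge\min\{\Delta,D\}$ of Definition 2 only by a constant factor. No continuity or power law is required of $\mu$.

**Remark 3.** The hard functions are also $(L_0,L_1)$-smooth for every $L_1>0$. Let $I^0_\mu$ denote the integral (3) with $L_1$ set to zero. Splitting at $s=L_0/L_1$ gives

$$I_\mu(\epsilon)\le2I_\mu^0(\epsilon)+\Delta\Lambda(L_0/L_1).$$

Since $I^0_\mu(\epsilon)\to\infty$ as $\epsilon\to0$, the bound on $N(\epsilon)$ in Theorem 1(a) is also optimal for $L_1>0$ once $\epsilon$ is small enough.

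## 5 Comparison with existing bounds

Table 1 shows the dependence on $\epsilon$ for $p=2$ and $\sigma>0$, which is the setting of [1].

**Table 1** Computation complexity of finding an $\epsilon$-stationary point

| Objective | Tuned SNGD [1, 2] | MT-SNGD (expected cost) |
|---|---|---|
| Worst case for the given $\epsilon$ | $\mathcal O(1/\epsilon^4)$ | $\mathcal O(1/\epsilon^4)$ |
| Any fixed objective | $\mathcal O(1/\epsilon^4)$ | $o(1/\epsilon^4)$ |
| Profile $\mathcal O(s^\nu)$, $0<\nu\le2$ | $\mathcal O(1/\epsilon^4)$ | $\mathcal O(1/\epsilon^{4-\nu})$ |
| General profile $\mu$ | $\mathcal O(\Delta\Lambda(\epsilon))$ | $\mathcal O(I_\mu(\epsilon))$ |

The inequality $F-\inf F\le\tau\|\nabla F\|^\nu$ is the special case of the third row in which $\mathcal C(s)$ lies in a single interval starting at $\inf F$. In that case the exponent is known. For $1\le\nu\le2$, SGD with learning rates chosen from $\nu$ reaches function error $\epsilon_f$ with $\mathcal O(\epsilon_f^{-(4-\nu)/\nu})$ samples [10], which corresponds to our rate at $\epsilon_f=\epsilon^\nu$.

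Theorem 1 shows that, for finding stationary points, the location of the near-critical values is irrelevant and their measure need not be known. The hard functions of Theorem 2 have $\mathcal C(s)\subset[0,\mu(s)]$ whenever $\mu(s)<\Delta$. So, for a given profile, allowing saddle points and non-global minima changes the optimal complexity by at most a constant factor.

## 6 Conclusion

With a moving threshold and a slowly decaying batch size, SNGD has a complexity governed by the measure of the near-critical values of the objective. The method retains the optimal worst-case rate and improves on it for every fixed problem. For smooth objectives in high dimension, it is optimal for all non-degenerate profiles at once. Like tuned SNGD, it takes $L_0$, $L_1$, $\sigma$, $p$ and $\Delta$ as inputs. We leave open whether the same bound is attainable without these inputs, and whether the $L_1$ term of $I_\mu(\epsilon)$ is necessary for every profile at every accuracy.
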